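\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ux}{\underline x}
\newcommand{\uX}{\underline X}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Mean Field Relative Arbitrage\\
with Bounded or Stabilized Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

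\begin{document}
\maketitle

\begin{abstract}
This paper studies the mean field game of Yang and Ichiba, in which an investor of type $c$ seeks the least capital needed to finish above $e^c$ times a benchmark. The benchmark gives weight $\delta$ to the market and $1-\delta$ to average wealth, and trading volume enters both drift and volatility. We consider complete markets with unconstrained strategies of nonnegative wealth. Under Lipschitz, nondegeneracy and drift conditions, and for volatility that is either bounded or comparable to that of a volatility-stabilized model, we prove that a strong equilibrium exists if and only if $(1-\delta)\E[e^c]<1$. It is then unique, also among non-Markovian equilibria, and it minimizes aggregate capital. Neither the horizon nor the strength of the interaction has to be small. In the volatility-stabilized case the equilibrium is a strict arbitrage, described by a degenerate quasilinear Cauchy problem. With i.i.d.\ types, the equilibria of $N$ price-taking investors converge to it. Their values satisfy a central limit theorem when $e^c$ has finite variance and its mean lies outside a Lebesgue null set.
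\end{abstract}

\section{Introduction}

We consider a population of fund managers who are measured against a mixture of the market index and the average wealth of their peers. Each manager wants to reach a personal multiple $e^c$ of this benchmark with probability one, from as little capital as possible. Their combined positions change the drift and the covariance of the stocks, and hence the cost of reaching the target. Yang and Ichiba \cite{YI} formulated this problem as an extended mean field game with common noise. It builds on the optimal arbitrage problem of Fernholz and Karatzas \cite{FK10} and on the finite game of \cite{IY}.

Let $\delta\in(0,1]$ be the weight of the market in the benchmark, and let $m=\E[e^c]$. In \cite[Theorems 4.1 and 4.2]{YI} the equilibrium is described as a fixed point, and its uniqueness is obtained by contraction when
\begin{equation}\label{old}
(1-\delta)m<\frac{\delta}{1+\delta}.
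\end{equation}
That result has further hypotheses. The deflated market must depend on the unknown value function with a sufficiently small stability constant. The value function is assumed smooth, the drift has a gradient form, and capitalizations and trading volumes are assumed to form a diffusion with globally Lipschitz coefficients.

We replace \eqref{old} by the necessary and sufficient condition
\begin{equation}\label{sharp}
(1-\delta)m<1,
\end{equation}
and we make hypotheses only on the given drift and volatility (Assumptions \ref{a1} and \ref{a2}). For example, when $c\equiv0$, condition \eqref{old} requires $\delta>(\sqrt5-1)/2$, whereas \eqref{sharp} allows every $\delta\in(0,1]$. Our main result, Theorem \ref{main}, gives existence and uniqueness for unconstrained strategies, any horizon and any number $n\ge2$ of stocks, in two classes of markets.

In the first class the volatility is bounded. This is what global Lipschitz conditions imply once the usual boundary conditions for positive prices are imposed. Here every investor holds the market portfolio in equilibrium. Proposition \ref{bounded} proves the same for the bounded portfolios used in \cite{YI}, provided all long-only portfolios are allowed.

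In the second class the variance rate of a stock of market weight $\mu_i$ is comparable to $\mu_i^{-\gamma}$, with $0<\gamma\le1$. The full covariance matrix may depend on trading volume, with an arbitrarily large Lipschitz constant. These markets lie outside the hypotheses of \cite{YI}, and their equilibrium is a strict relative arbitrage. Most of our work concerns this class. The relevant equation is quasilinear, it degenerates on the faces of the orthant, and its initial and boundary values are incompatible. We prove a weighted Hessian bound for regularized data, uniformly up to the faces and their intersections. We then trap any equilibrium between two time shifts of the regularized solution.

We also show that a central planner cannot meet all targets with less aggregate capital. For this criterion, that answers the question about mean field control raised in \cite[Section 6]{YI}. The following diagram shows how the results fit together.
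\[
\begin{array}{ccc}
\text{$N$ price-taking investors}&\xrightarrow{\ \text{Theorem \ref{finite}}\ }&\text{Mean field equilibrium}\\[4pt]
&&\Big\updownarrow\ {\scriptstyle\text{Proposition \ref{reduce}}}\\[8pt]
\text{Quasilinear Cauchy problem}&\xrightarrow{\ \text{Theorems \ref{pde}, \ref{main}}\ }&\text{Aggregate hedging problem}
\end{array}
\]

\subsection{Related work}

\noindent\textbf{Relative arbitrage.} Without interaction, optimal arbitrage is the minimal solution of a linear parabolic inequality \cite{FK10}. We borrow from that paper the auxiliary diffusion associated with F\"ollmer's exit measure \cite{Fo}, and from \cite{FK11} the use of one supersolution for a whole family of covariances. Volatility-stabilized markets were introduced in \cite{FK05} and generalized in \cite{Pi}. Arbitrage on arbitrary horizons in the original model is due to \cite{BF}. Itkin \cite{It} constructs relative arbitrage for one investor under a different, execution-based model of price impact.

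\smallskip
\noindent\textbf{Games of relative performance.} The closest works are \cite{YI,IY}. The necessity of \eqref{sharp} for finitely many players is already in \cite[Proposition 3.3]{IY}; our contribution is sufficiency and uniqueness. Reductions of such games to a single-agent problem appear in \cite{BG} and in the superhedging mean field game of Becherer, Hesse and Tangpi \cite{BHT}. Prices in these two works are exogenous and free of arbitrage. Proposition \ref{reduce} is a reduction of the same kind, but the reduced problem here still determines the prices.

\smallskip
\noindent\textbf{Large investors and parabolic equations.} Cvitani\'c and Ma \cite{CM} relate hedging with portfolio-dependent coefficients to a quasilinear equation through the four step scheme \cite{MPY}. Our equation has the same origin. The additional difficulty is that it has several solutions of linear growth, of which only one gives an equilibrium. Our comparison argument localizes the linearization used for backward equations in \cite{EPQ}. The interior gradient bound uses the method of Ishii and Lions \cite{IL}, in a form close to \cite{IJS}, with a reflection as in \cite{LR}.

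\subsection{Organization}
Section \ref{s2} describes the market. Section \ref{s3} states the investors' problem and the Cauchy problem. Section \ref{s4} contains the main theorem and examples, and Section \ref{s5} treats finitely many players. Section \ref{s6} discusses the scope of the results. The longer proofs are in Appendix \ref{app}.

\subsection{Notations}
Let $n\ge2$ and $\OO=(0,\infty)^n$. For $x\in\OO$ put $\bar x=\sum_ix_i$, $\ux=\min_ix_i$ and $\mu_i=x_i/\bar x$. The product $x\circ p$ and the logarithm $\log x$ are taken coordinatewise. We write $\one=(1,\dots,1)'$ and $F:G=\operatorname{tr}(FG')$, and $|\cdot|$ is the Euclidean or Frobenius norm. The operator $D$ acts on space variables.
\begin{center}
\begin{tabular}{lll}
\toprule
Notation&Description&Defined in\\
\midrule
$\X$, $X$, $\uX$&Capitalizations, their sum and their minimum&Section \ref{s21}\\
$H$, $\Z=\X\circ H$&Aggregate holdings and trading volume&Section \ref{s21}\\
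$L$&Deflator&Section \ref{s21}\\
$V^c$, $\bar V$&Wealth of type $c$ and average wealth&Section \ref{s22}\\
$\V$, $\kappa$&Benchmark and aggregate target multiple&Section \ref{s31}\\
$W^\kappa$&Solution of the Cauchy problem&Section \ref{s32}\\
\bottomrule
\end{tabular}
\end{center}

\section{The Market Model}\label{s2}

\subsection{Capitalizations}\label{s21}
Fix $T>0$ and $\mathbf x\in\OO$. Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $\mathbb F=(\mathcal F_t)$. The capitalizations $\X=(X_1,\dots,X_n)'$ satisfy
\[
dX_i=X_i\Big(\beta_i(\X,\Z)\,dt+\sum_k\sigma_{ik}(\X,\Z)\,dB_k\Big),\qquad \X(0)=\mathbf x,
\]
where $\Z_i$ is the average amount invested in stock $i$. The interest rate is zero. Put $\alpha=\sigma\sigma'$, $X=\sum_iX_i$ and $\uX=\min_iX_i$. It is convenient to use the holdings $H_i=\Z_i/X_i$ and the coefficients
\[
b_i(x,p)=x_i\beta_i(x,x\circ p),\qquad s_{ik}(x,p)=x_i\sigma_{ik}(x,x\circ p),\qquad a=ss'.
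\]

\begin{asmp}\label{a1}
\begin{enumerate}[label=(\arabic*)]
\item The maps $b,s$ are locally Lipschitz on $\OO\times\R^n$, and $s$ is invertible.
\item For each compact $E\subset\OO$, the function $|s|+|s^{-1}|+|b|/(1+|p|)$ is bounded on $E\times\R^n$.
\end{enumerate}
\end{asmp}

\begin{asmp}\label{a2}
There is $\Lambda\ge1$ such that $\beta_i-\alpha_{ii}/2\ge-\Lambda$ for all $i$, and one of the following holds.
\begin{itemize}
\item[(L)] $|\sigma|\le\Lambda$ and $\sum_ix_i\beta_i(x,z)\le\Lambda(1+\bar x+|z|)$.
\item[(V)] $\sum_ix_i\beta_i(x,z)\le\Lambda(1+\bar x)$, and for some $\gamma\in(0,1]$ we have
$\alpha_{ik}(x,x\circ p)=(\mu_i\mu_k)^{-\gamma/2}A_{ik}(x,p)$, where
\begin{equation}\label{A}
\Lambda^{-1}I\le A\le\Lambda I,\qquad
|A(x,p)-A(y,q)|\le\Lambda\big(|p-q|+(1+|p|)|\log x-\log y|\big).
\end{equation}
\end{itemize}
\end{asmp}

Both assumptions are in force throughout, except in Proposition \ref{bounded}. The constant $\Lambda$ can be arbitrarily large.

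\begin{definition}[Market]
A \emph{market} is a pair $(\X,H)$ of $\mathbb F$-progressive processes on $[0,T]$ such that $\X$ is continuous with values in $\OO$, $\int_0^T|H|^2dt<\infty$ a.s., and
\begin{equation}\label{market}
d\X=b(\X,H)\,dt+s(\X,H)\,dB,\qquad\X(0)=\mathbf x.
\end{equation}
Its market price of risk is $\theta=(s^{-1}b)(\X,H)$. Its deflator solves $dL=-L\,\theta\cdot dB$, $L(0)=1$.
\end{definition}

Assumption \ref{a1} gives $\int_0^T|\theta|^2dt<\infty$ a.s. The deflator may be a strict local martingale. We do not assume that $H$ is Markovian, bounded, or a semimartingale.

\subsection{Investors}\label{s22}
A \emph{strategy} in a market consists of a capital $v\ge0$ and a progressive process $h$ with $\int_0^T|h|^2dt<\infty$ a.s., such that the wealth $V=v+\int_0^\cdot h\cdot d\X$ is nonnegative. Where $V>0$, its portfolio weights are $\pi_i=h_iX_i/V$. The remainder is held in the money market. In \cite{YI} the weights are confined to a compact set. We use the unconstrained class, as in \cite{FK10}, because it is the class in which martingale representation yields the pricing formula of \cite[Proposition 3.2]{YI}.

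The preference $c$ is independent of $B$ and has law $\nu$, with
\[
m:=\int e^c\,\nu(dc)<\infty .
\]
Conditional expectation given the common noise is thus integration against $\nu$.

\begin{definition}[Profile]\label{profile}
A \emph{profile} is a market $(\X,H)$ with a jointly measurable family $(v^c,h^c)_{c\in\R}$ of strategies in it, such that $H=\int h^c\,\nu(dc)$ holds $dt\otimes\PP$-a.e., and the average wealth $\bar V=\int V^c\,\nu(dc)$ is finite and satisfies $d\bar V=H\cdot d\X$.
\end{definition}

The last identity says that averaging commutes with stochastic integration. For equilibria it holds automatically, as the proof of Proposition \ref{reduce} shows.

\section{Relative arbitrage against the market and the population}\label{s3}

\subsection{The benchmark and the cheapest strategy}\label{s31}
The benchmark and the target of type $c$ are
\begin{equation}\label{target}
\V=\delta X+(1-\delta)\bar V,\qquad V^c(T)\ge e^c\,\V(T)\quad\text{a.s.}
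\end{equation}
The investor minimizes $u^c=v^c/\V(0)$, taking the market and the benchmark as given. We recall the standard solution of this problem; see \cite{FK10}.

\begin{lemma}\label{price}
Fix a market and an $\mathcal F_T$-measurable $\xi\ge0$. A strategy with $V(T)\ge\xi$ exists if and only if $\E[L(T)\xi]<\infty$. In that case there is exactly one of least capital. It is characterized by the conditions that $V(T)=\xi$ and that $LV$ is a martingale.
\end{lemma}

\begin{proof}
For any strategy, $LV$ is a nonnegative local martingale. Hence $V(T)\ge\xi$ implies $v\ge\E[L(T)\xi]$, with equality exactly under the two stated conditions. If the expectation is finite, write $\E[L(T)\xi\mid\mathcal F_t]=v+\int_0^t\psi\cdot dB$ and divide by $L$ to define $V$. It\^o's formula gives $dV=h\cdot d\X$ with $s'h=\psi/L+V\theta$. Since $s$ is invertible, $V$ determines $h$.
\end{proof}

Suppose that a profile meets \eqref{target} for $\nu$-a.e.\ $c$. Integration gives $(1-(1-\delta)m)\bar V(T)\ge\delta mX(T)>0$. Therefore \eqref{sharp} holds, and
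\begin{equation}\label{kappa}
\bar V(T)\ge\kappa X(T),\qquad\text{where }\ \kappa=\kappa(m):=\frac{\delta m}{1-(1-\delta)m}.
\end{equation}
We will often use the identity $\delta+(1-\delta)\kappa=\kappa/m$.

\subsection{PDE characterization of the aggregate wealth}\label{s32}
If the aggregate wealth is $W(T-t,\X(t))$, then the aggregate holdings are $DW$. This leads to
\begin{equation}\label{cauchy}
\partial_\tau W=\tfrac12\,a(x,DW):D^2W\quad\text{on }(0,\infty)\times\OO,\qquad W(0,x)=\kappa\bar x .
\end{equation}
Call $W$ \emph{regular} if $W$ and $DW$ are continuous on $[0,\infty)\times\OO$, $W$ is $C^{1,2}$ for $\tau>0$, and $\partial_\tau W$, $D^2W$ are bounded on $(0,S]\times E$ for all $S<\infty$ and compact $E\subset\OO$. A \emph{supersolution} satisfies \eqref{cauchy} with $\ge$ in place of both equalities.

The function $\kappa\bar x$ always solves \eqref{cauchy}. In case (L) we set $W^\kappa=\kappa\bar x$. In case (V) a different solution is needed.

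\begin{thm}\label{pde}
Under Assumptions \ref{a1} and \ref{a2}(V), for each $\kappa>0$ there is exactly one regular solution $W^\kappa$ of \eqref{cauchy} such that, for some constant $C$,
\begin{equation}\label{decay}
0\le W^\kappa(\tau,x)\le\min\big\{\kappa\bar x,\ C(1+\tau^{-1/\gamma})\,\ux\big\}.
\end{equation}
It is the smallest nonnegative regular supersolution, and $0<W^\kappa<\kappa\bar x$ for $\tau>0$. It is nonincreasing in $\tau$ and nondecreasing in $\kappa$. The pair $(W^\kappa,DW^\kappa)$ is continuous in $\kappa$, locally uniformly on $[0,\infty)\times\OO$.
\end{thm}

\section{Mean Field Games of relative arbitrage}\label{s4}

\subsection{Equilibrium and its aggregate form}

\begin{definition}[Strong mean field equilibrium]
A profile is an \emph{equilibrium} if, for $\nu$-a.e.\ $c$, the strategy $(v^c,h^c)$ has the least capital among all strategies in its market with terminal wealth at least $e^c\V(T)$.
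\end{definition}

Uniqueness will mean that $\X$ and $\nu$-almost all $V^c$ are determined up to indistinguishability, and the holdings up to null sets. This implies uniqueness of $\mathrm{Law}(V\mid B)$, which is the notion used in \cite{YI}.

For $\kappa>0$, a \emph{$\kappa$-solution} is a market $(\X,H)$ together with a process $Y$ such that
\begin{equation}\label{ksol}
dY=H\cdot d\X,\qquad Y(T)=\kappa X(T),\qquad LY\text{ is a martingale}.
\end{equation}

\begin{prop}\label{reduce}
Under \eqref{sharp}, equilibria correspond one-to-one to $\kappa(m)$-solutions, through $V^c=e^cY/m$ and $h^c=e^cH/m$.
\end{prop}

\begin{proof}
In an equilibrium, let $R$ and $h$ be the wealth and holdings of the cheapest strategy for $\V(T)$. By Lemma \ref{price}, $V^c=e^cR$ and $h^c=e^ch$ for a.e.\ $c$. Integration gives $\bar V=mR$ and $H=mh$. In particular $\bar V(T)=m\V(T)$, which means $\bar V(T)=\kappa X(T)$. So $Y=\bar V$ satisfies \eqref{ksol}. Conversely, the profile built from a $\kappa$-solution has $\V(T)=\kappa X(T)/m$. It is an equilibrium by Lemma \ref{price}.
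\end{proof}

\subsection{Existence and uniqueness}

\begin{thm}[Sharp threshold]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $T>0$, $\delta\in(0,1]$ and $m<\infty$. An equilibrium exists if and only if $(1-\delta)m<1$. In that case, with $\kappa=\kappa(m)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The equilibrium is unique. Its market is the strong solution of \eqref{market} with $H(t)=DW^\kappa(T-t,\X(t))$, and
\[
V^c(t)=\frac{e^c}{m}W^\kappa(T-t,\X(t)),\qquad
\pi_i^c(t)=X_i(t)D_i\log W^\kappa(T-t,\X(t)).
\]
\item The value of type $c$ is $u^c=e^cU(m)$, where
\begin{equation}\label{value}
U(m)=\frac{W^{\kappa(m)}(T,\mathbf x)/m}{\delta X(0)+(1-\delta)W^{\kappa(m)}(T,\mathbf x)} .
\end{equation}
In case (L), $U(m)=1$ and all investors hold the market portfolio. In case (V), $0<U(m)<1$, so each investor's gross return is $1/U(m)>1$ times that of the benchmark.
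\item Every profile that meets \eqref{target} for $\nu$-a.e.\ $c$ satisfies $\bar V(0)\ge W^\kappa(T,\mathbf x)$. Thus the equilibrium minimizes both $\bar V(0)$ and $\int u^c\,\nu(dc)$ among such profiles.
\end{enumerate}
\end{thm}

In (iii) the market varies with the profile. A planner is therefore allowed to exploit the effect of trading volume on prices.

In case (L) the conclusion also holds for bounded portfolios, and Assumption \ref{a1}(2) is then unnecessary.

\begin{prop}[Bounded portfolios]\label{bounded}
Assume only Assumptions \ref{a1}(1) and \ref{a2}(L). Restrict all strategies to weights in a compact convex set $\mathcal K\subset\{\pi:\sum_i\pi_i=1\}$ that contains the unit simplex. Then an equilibrium exists if and only if $(1-\delta)m<1$. It is unique, and $V^c=e^c\kappa X/m$.
\end{prop}

\subsection{Examples}

\begin{example}[Lipschitz coefficients]
Let $x_i\beta_i$ and $x_i\sigma_{ik}$ be globally Lipschitz in $(x,z)$, as in \cite[Assumption 1]{YI}, with $\sigma$ invertible. Suppose that $x_i\sigma_{ik}=0$ and $x_i\beta_i\ge0$ on the face $\{x_i=0\}$. These are the usual conditions for invariance of the orthant. Then $\sigma$ is bounded and $\beta_i$ is bounded below. So (L) holds and Proposition \ref{bounded} applies.
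\end{example}

\begin{example}[Volatility stabilized by size and volume]\label{vsm}
Let $\varphi$ be a Lipschitz function with values between two positive constants, and let $C_x\ge1/2$. Take $\sigma$ diagonal, with
\[
\sigma_{ii}(x,z)=\big(\mu_i\,\varphi(z_i/x_i)\big)^{-1/2},\qquad\beta_i=C_x\sigma_{ii}^2 .
\]
Assumptions \ref{a1} and \ref{a2}(V) hold with $\gamma=1$. They also hold with $z_i/\bar x$ in place of $z_i/x_i$. For decreasing $\varphi$ this is a nonsingular analogue of \cite[Example 4.2]{YI}, in which small and thinly held stocks are more volatile.

Here $A(\lambda x,p)=A(x,p)$ for $\lambda>0$. Whenever this holds, the uniqueness in Theorem \ref{pde} gives $W^\kappa(\tau,\lambda x)=\lambda W^\kappa(\tau,x)$. Euler's identity then gives $\sum_i\pi_i^c=1$, so the equilibrium does not use the money market.
\end{example}

\section{Approximating finite player games}\label{s5}

Consider investors with preferences $c_1,\dots,c_N$, and put $m_N=N^{-1}\sum_\ell e^{c_\ell}$. In Definition \ref{profile} and in \eqref{target}, replace integration against $\nu$ by the average over $\ell$. A \emph{price-taking Nash equilibrium} is a profile in which every investor meets her target and none can meet it with less capital. A deviating investor takes $\X$ and the other strategies as given, but accounts for her own contribution to $\V$. This corresponds to the use of a fixed deflator in \cite[Proposition 3.2]{IY}. Part (iv) below allows her to move prices as well.

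\begin{thm}\label{finite}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $N$, a price-taking Nash equilibrium exists if and only if $(1-\delta)m_N<1$. It is unique and is given by Theorem \ref{main}(i)--(ii) with $m_N$ in place of $m$.
\end{enumerate}
Now let $c_1,c_2,\dots$ be i.i.d.\ with law $\nu$ and independent of $B$. Assume \eqref{sharp} and fix $\ell$.
\begin{enumerate}[label=(\roman*),start=2]
\item For almost every sequence of preferences, the equilibrium exists for large $N$, the values satisfy $u^{N,\ell}\to u^{c_\ell}$, and $(\X^N,\Z^N,V^{N,\ell})\to(\X,\Z,V^{c_\ell})$ uniformly on $[0,T]$ in probability.
\item Let $e^c$ have finite variance. The function $U$ in \eqref{value} is differentiable Lebesgue-a.e. If it is differentiable at $m$, then
\[
\sqrt N\,e^{-c_\ell}\big(u^{N,\ell}-u^{c_\ell}\big)\ \Longrightarrow\ \mathcal N\big(0,U'(m)^2\operatorname{Var}(e^c)\big).
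\]
Suppose in case (V) that $A(x,p+\lambda\one)$ is a scalar multiple of $A(x,p)$ for all $x,p,\lambda$. Then $U$ is locally Lipschitz, and $u^{N,\ell}-u^{c_\ell}=O_\PP(N^{-1/2})$ with no exceptional values of $m$.
\item For almost every sequence of preferences the following holds. Let the investors $k\ne\ell$ keep their equilibrium capitals and their feedback rules $h^k=e^{c_k}m_N^{-1}DW^{\kappa(m_N)}(T-t,\cdot)$, whatever their resulting wealth. Suppose that investor $\ell$ meets her target from capital $\tilde v_N$ in a market driven by the resulting average holdings. Then $\liminf_N(\tilde v_N-v^{N,\ell})\ge0$.
\end{enumerate}
\end{thm}

The order $N^{-1/2}$ cannot be improved in general. If (V) holds and $A$ does not depend on $p$, then $W^\kappa(T,\mathbf x)=\kappa qX(0)$ for some $q\in(0,1)$. Thus $U(m)=q/(1-(1-\delta)(1-q)m)$, and $U'>0$ when $\delta<1$.

\section{Discussions}\label{s6}

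In the markets considered here, preferences and competition affect equilibrium prices only through the number $\kappa$. Equilibrium ceases to exist exactly when $\kappa$ becomes infinite. Whether it contains an arbitrage is decided by the volatility of small stocks.

Several cases are not covered. In case (V) we do not treat portfolio constraints. We also exclude covariances that are singular in the volume, such as the unmodified \cite[Example 4.2]{YI}, which does not satisfy the Lipschitz hypothesis of that paper either. For finitely many investors who account for their own price impact, we prove only the approximate optimality in Theorem \ref{finite}(iv). Finally, we do not know whether the null set in Theorem \ref{finite}(iii) is always empty.

\appendix
\section{Proofs}\label{app}

\subsection{Parabolic estimates}
Besides the maximum principle, we use three classical results for $v_t=F(y,Dv):D^2v$, where $F$ is smooth, symmetric, bounded and uniformly positive definite.
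\begin{enumerate}[label=(P\arabic*)]
\item A bounded classical solution is H\"older continuous on interior cylinders. The exponent and the norm depend only on $n$, the cylinders, the ellipticity constants and $\sup|v|$ \cite{KS}.
\item If $|v|+|Dv|\le M$, then $Dv$, $D^2v$ and $v_t$ are H\"older continuous on interior cylinders. The exponent and the norms depend only on $n$, $M$, the cylinders, the ellipticity constants and the $C^1$ norm of $F$ on $\{|q|\le M\}$ \cite[Theorems VI.1.1 and IV.10.1]{LSU}.
\item Let $|D_yF|+(1+|q|)|D_qF|$ be bounded. On a smooth bounded domain, take zero boundary values and compactly supported initial values with Lipschitz second derivatives. Then there is a unique classical solution for all times \cite[Theorem VI.4.1]{LSU}.
\end{enumerate}
Let $\mathsf B_r$ be the closed ball of radius $r$ centered at $0$.

\begin{lemma}\label{interior}
Let $F$ be smooth on $\mathsf B_1\times\R^n$, with $M^{-1}I\le F\le MI$ and
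\[
|F(y,q)-F(\tilde y,\tilde q)|\le M\big(|q-\tilde q|+(1+|q|)|y-\tilde y|\big).
\]
Let $v$ be a classical solution of $v_t=F(y,Dv):D^2v$ with $|v|\le M$. The following bounds hold with constants depending only on $n$ and $M$.
\begin{enumerate}[label=(\alph*)]
\item If $v$ is defined on $(0,1]\times\mathsf B_1$, then $Dv$, $D^2v$ and $v_t$ are bounded in a H\"older norm on $[\frac12,1]\times\mathsf B_{1/2}$.
\item If $v$ is defined and continuous on $[0,\infty)\times\mathsf B_1$ and $\|v(0,\cdot)\|_{C^2}\le M$, then for all $t>0$,
\[
|Dv(t,0)|+|D^2v(t,0)|\le C,\qquad|Dv(t,0)-Dv(0,0)|\le C\sqrt t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (P2) it suffices to bound $Dv(t_0,y_0)$ for $(t_0,y_0)\in[\frac14,1]\times\mathsf B_{3/4}$. By (P1) there is $\varsigma\in(0,\frac12)$ such that $|v(t,y)-v(t,\tilde y)|\le C|y-\tilde y|^{2\varsigma}$ on $[\frac18,1]\times\mathsf B_{7/8}$. Put $\omega(r)=r-r^{1+\varsigma}/3$, so that $\frac12\le\omega'\le1$ on $[0,1]$. With $\lambda_0=128M$, consider
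\[
\Theta=v(t,y)-v(t,\tilde y)-\lambda\,\omega(|y-\tilde y|)-\lambda_0\big(|y-y_0|^2+|\tilde y-y_0|^2+t_0-t\big)
\]
for $t\in[\frac18,t_0]$ and $y,\tilde y\in y_0+\mathsf B_{1/8}$. We claim that $\Theta\le0$ for some $\lambda=\lambda(n,M)$. Taking $t=t_0$ and $\tilde y=y_0$ then gives $|Dv(t_0,y_0)|\le\lambda$.

Suppose that the maximum is positive. At a maximum point, $t>\frac18$, both $y$ and $\tilde y$ are interior, and $r=|y-\tilde y|>0$. Moreover,
\begin{equation}\label{pen}
\lambda r/2+\lambda_0\big(|y-y_0|^2+|\tilde y-y_0|^2\big)\le\min\{2M,Cr^{2\varsigma}\}.
\end{equation}
With $\hat y=(y-\tilde y)/r$, the gradients of $v$ at the two points are
\[
q=\lambda\omega'(r)\hat y+2\lambda_0(y-y_0),\qquad\tilde q=\lambda\omega'(r)\hat y-2\lambda_0(\tilde y-y_0).
\]
By \eqref{pen}, $|q-\tilde q|+(1+|q|)r\le Cr^\varsigma$, with $C$ independent of $\lambda$. Hence $G=F(y,q)^{1/2}$ and $\tilde G=F(\tilde y,\tilde q)^{1/2}$ satisfy $|G-\tilde G|\le Cr^\varsigma$.

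Let $\Pi$ be the projection onto $\hat y^\perp$. The second-order condition at the maximum states that, for all $\xi,\tilde\xi\in\R^n$,
\begin{multline*}
\xi\cdot D^2v(t,y)\xi-\tilde\xi\cdot D^2v(t,\tilde y)\tilde\xi\\
\le\lambda\omega''(r)\big(\hat y\cdot(\xi-\tilde\xi)\big)^2+\lambda\frac{\omega'(r)}r|\Pi(\xi-\tilde\xi)|^2+2\lambda_0(|\xi|^2+|\tilde\xi|^2).
\end{multline*}
Choose an orthonormal basis $(f_k)$ with $Gf_1$ parallel to $\hat y$. Set $\xi_k=Gf_k$ for all $k$, $\tilde\xi_1=-\tilde Gf_1$, and $\tilde\xi_k=\tilde Gf_k$ for $k\ge2$. Then $|\Pi(\xi_k-\tilde\xi_k)|\le Cr^\varsigma$ for every $k$. Also $(\hat y\cdot(\xi_1-\tilde\xi_1))^2\ge1/M$ when $r$ is small. Sum over $k$, and use the equation and $\partial_t\Theta\ge0$. This gives
\[
-\lambda_0\le v_t(t,y)-v_t(t,\tilde y)\le\lambda\big(-C^{-1}r^{\varsigma-1}+Cr^{2\varsigma-1}\big)+C .
\]
Since $r\le4M/\lambda$, this is impossible for large $\lambda$.

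(b) Let $l$ be the affine Taylor polynomial of $v(0,\cdot)$ at $0$. Freeze the coefficients at $F(y,Dv(t,y))$. The maximum principle for this linear equation gives $|v-l|\le C(|y|^2+2nMt)$. For $0<r\le1$, the function $r^{-2}(v-l)(r^2t,ry)$ is therefore bounded on $(0,1]\times\mathsf B_1$, uniformly in $r$. It solves the equation with coefficient $F(ry,Dl+rq)$, which satisfies the hypotheses with a constant independent of $r$. Part (a) at $(1,0)$ gives $|D^2v(r^2,0)|\le C$ and $|Dv(r^2,0)-Dl|\le Cr$. For $t>1$, apply (a) after a shift in time.
\end{proof}

For the rest of this subsection assume (V). Then $a_{ik}=e_ie_kA_{ik}$ with $e_i(x)=\bar x\mu_i^{1-\gamma/2}$. Let $\mathbf e_i$ be the $i$th unit vector. The variance rate of the $i$th market weight is
$\mathfrak s_i=\bar x^{-2}(\mathbf e_i-\mu_i\one)'a(\mathbf e_i-\mu_i\one)$. Since $\sum_k\mu_k^{2-\gamma}\le1$,
\begin{equation}\label{var}
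\Lambda^{-1}\mu_i^{2-\gamma}(1-\mu_i)^2\le\mathfrak s_i\le2\Lambda\mu_i^{2-\gamma},\qquad\one'a\one\le\Lambda\bar x^2 .
\end{equation}
Define $\chi(y)=c_\gamma\int_0^y(1-u^\gamma)_+^2\,du$, with $c_\gamma$ chosen so that $\chi(1)=1$. This function is concave, and
\[
\min\{y,1\}\le\chi(y)\le\min\{c_\gamma y,1\},\qquad\chi''(y)\le-2\gamma y^{\gamma-1}\chi'(y).
\]
Put $r(\tau)=(\gamma^2\tau/(4\Lambda))^{1/\gamma}$, define $\tau_0$ by $r(\tau_0)=\frac12$, and set $\Gamma(\tau)=c_\gamma/r(\tau\wedge\tau_0)$. Thus $\Gamma$ is nonincreasing and $\Gamma(\tau)\le C(1+\tau^{-1/\gamma})$.

\begin{lemma}\label{barrier}
The function $\Psi_i(\tau,x)=\bar x\,\chi(\mu_i/r(\tau))$ satisfies $\partial_\tau\Psi_i\ge\frac12a(x,p):D^2\Psi_i$ for $0<\tau\le\tau_0$ and all $x,p$. In every market,
\begin{equation}\label{apriori}
\E[L(T)X(T)\mid\mathcal F_t]\le L(t)\min\{X(t),\Gamma(T-t)\uX(t)\},\qquad t<T.
\end{equation}
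\end{lemma}

\begin{proof}
Let $y=\mu_i/r$. For $y\ge1$ both sides of the differential inequality vanish. For $y<1$ we have $\mu_i\le\frac12$, and \eqref{var} gives
\[
\tfrac12a:D^2\Psi_i=\frac{\bar x\,\mathfrak s_i}{2r^2}\chi''(y)
\le\frac{\bar x}{8\Lambda r^\gamma}y^{2-\gamma}\chi''(y)
\le-\frac{\gamma\bar x}{4\Lambda r^\gamma}y\chi'(y)=\partial_\tau\Psi_i .
\]
Hence $L(t)\Psi_i(T-t,\X(t))$ is a nonnegative local supermartingale on $[(T-\tau_0)_+,T)$. It tends to $L(T)X(T)$ as $t\uparrow T$. Since $\Psi_i\le\Gamma(\tau)x_i$, Fatou's lemma bounds the left side of \eqref{apriori} by $\Gamma(T-t)L(t)X_i(t)$ on this interval. The supermartingale property of $LX_i$ extends the bound to earlier times. That of $LX$ gives the other bound.
\end{proof}

We now regularize the initial values. For $K\ge1$ let
\[
g_K(x)=\kappa\bar x\,\chi(K\phi(x)),\qquad\phi(x)=\Big(\sum_i\mu_i^{-1}\Big)^{-1}.
\]
Since $\ux/n\le\bar x\phi\le\ux$,
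\begin{equation}\label{g}
\kappa\min\{\bar x,K\ux/n\}\le g_K\le\kappa\min\{\bar x,c_\gamma K\ux\}.
\end{equation}
For multi-indices $|J|\le2$ we have $|x^JD^J\bar x|\le\bar x$ and $|x^JD^J\phi|\le C\phi$. Also $|y^k\chi^{(k)}(y)|\le Cy$ for $k\le2$. Therefore
\begin{equation}\label{dg}
|x^JD^Jg_K|\le C\kappa K\ux,\qquad|J|\le2 .
\end{equation}

\begin{lemma}\label{construct}
There is a regular solution $W_K$ of the equation in \eqref{cauchy} with $W_K(0,\cdot)=g_K$. For a constant $C_K$ and all $\tau>0$, $x\in\OO$, $p\in\R^n$, it satisfies
\begin{equation}\label{key}
\begin{gathered}
0\le W_K\le C_K\ux,\qquad|DW_K|\le C_K,\\
\big|\big(a(x,p)-a(x,DW_K)\big):D^2W_K\big|\le C_K\,\bar x\,|p-DW_K| .
\end{gathered}
\end{equation}
Along a sequence $K\to\infty$, the functions $W_K$ converge locally uniformly to a regular solution $W$ of \eqref{cauchy} that satisfies \eqref{decay}.
\end{lemma}

\begin{proof}
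\emph{Step 1: bounded domains.} Mollify $A$ in the variables $(\log x,p)$ at scale $1/j$, and then replace $p$ by $p/\sqrt{1+|p|^2/j^2}$. The resulting matrices $A^j$ have the ellipticity bounds of $A$ and satisfy the second bound in \eqref{A} with $2\Lambda$. They converge to $A$ locally uniformly. The coefficients $a^j_{ik}=e_ie_kA^j_{ik}$ satisfy the hypotheses of (P3) over compact subsets of $\OO$.

Take smooth bounded domains $\OO_j\uparrow\OO$ with $\overline{\OO}_j\subset\OO_{j+1}$. Let $w_j$ solve the equation with coefficient $a^j$ on $\OO_j$, with zero boundary values. As initial value take $g_K$ times a smooth $[0,1]$-valued cutoff that has compact support in $\OO_j$ and equals $1$ on $\OO_{j-1}$.

Linear functions solve the equation with frozen coefficients. The $\Psi_i$ are supersolutions of it, because their differential inequality used only ellipticity. On $\overline{\OO}_j$ they equal $\bar x$ for small $\tau$. Compare $w_j$ with linear functions, with $\kappa\Psi_i$ up to time $\tau_0$, and with $\kappa\Gamma(\tau_0)x_i$ afterwards. This gives
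\begin{equation}\label{wj}
0\le w_j\le\kappa\min\{\bar x,\ c_\gamma K\ux,\ \Gamma(\tau)\ux\}.
\end{equation}

\emph{Step 2: local bounds.} Let $E\subset\OO$ be compact. On a compact neighborhood of $E$, the $g_K$ are bounded in $C^2$ uniformly in $K$, since they equal $\kappa\bar x$ there for large $K$. Apply Lemma \ref{interior} on balls of a fixed small radius. For large $j$, all $\tau>0$ and $x\in E$,
\begin{equation}\label{local}
|Dw_j|+|D^2w_j|+|\partial_\tau w_j|\le C_E,\qquad|Dw_j-Dg_K|\le C_E\sqrt\tau .
\end{equation}
These derivatives are also bounded in a H\"older norm on compact subsets of $(0,\infty)\times\OO$. All these bounds are uniform in $j$, in $K$ and in bounded $\kappa$. A diagonal subsequence in $j$ gives a regular solution $W_K$. A subsequence in $K$ then gives $W$. Both inherit the local bounds, and \eqref{wj} gives \eqref{decay} and the first bound in \eqref{key}.

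\emph{Step 3: bounds up to the boundary.} Fix $K$ and $x\in\OO$. Set
\[
t_*=(\ux/\bar x)^\gamma,\qquad d_i=\tfrac12\sqrt{t_*}\,e_i(x)=\tfrac12x_i^{1-\gamma/2}\ux^{\gamma/2}.
\]
Then $\ux/2\le d_i\le x_i/2$. For $y\in\mathsf B_1$ put $x^y=x+d\circ y$. For large $j$ define $v(t,y)=w_j(t_*t,x^y)/\ux$. It solves $v_t=F(y,Dv):D^2v$ with
\[
F_{ik}(y,q)=2\,\frac{e_i(x^y)e_k(x^y)}{e_i(x)e_k(x)}\,A^j_{ik}\big(x^y,(\ux\,q_l/d_l)_{l\le n}\big).
\]
We have $\frac12\le x_i^y/x_i\le\frac32$ and $\ux/d_l\le2$, and $y\mapsto\log x^y$ is $1$-Lipschitz. Together with \eqref{dg} and \eqref{wj}, this shows that Lemma \ref{interior}(b) applies with $M$ independent of $x$ and $j$. Undoing the scaling gives
\[
|Dw_j(\tau,x)|\le C,\qquad e_i(x)e_k(x)|D_{ik}w_j(\tau,x)|\le C\ux/t_*=C\bar x\,(\ux/\bar x)^{1-\gamma}\le C\bar x .
\]
Let $j\to\infty$. The Lipschitz bound for $A$ in $p$ now yields the rest of \eqref{key}.
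\end{proof}

\subsection{Comparison along an arbitrary market}

\begin{lemma}\label{girsanov}
Fix a market, a time $t_0$, and a stopping time $\rho$ with values in $[t_0,T]$. Suppose that $d\Delta=\eta\cdot(d\X+f\,dt)$ on $[t_0,\rho]$, where $\eta,f$ are progressive and $\int_{t_0}^\rho|\eta|^2dt<\infty$ a.s. Suppose also that on $[t_0,\rho)$ the process $\X$ stays in a compact set $E\subset\OO$, and
\[
|f|\le C,\qquad|H|\le C(1+|\eta|),\qquad\Delta-\Delta(t_0)\ge-C .
\]
Then there are a probability $\Q\sim\PP$, equal to $\PP$ on $\mathcal F_{t_0}$, and a $\Q$-Brownian motion $\tilde B$, such that $d\X=-f\,dt+s(\X,H)\,d\tilde B$ on $[t_0,\rho]$. Under $\Q$, the process $\Delta(\cdot\wedge\rho)-\Delta(t_0)$ is a supermartingale on $[t_0,T]$, and
\begin{equation}\label{tight}
\Q\Big(\int_{t_0}^\rho|\eta|^2dt\ge k\Big)\le C'k^{-1/2},
\end{equation}
where $C'$ depends only on $C$, $E$ and the coefficients.
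\end{lemma}

\begin{proof}
Let $\vartheta=s^{-1}(b+f)1_{[t_0,\rho)}$, and let $\mathcal E$ be the stochastic exponential of $-\int\vartheta\cdot dB$. By Assumption \ref{a1}, $|\vartheta|$ is at most a constant times $1+|\eta|$. Let $\rho_k$ be the first time that $\int_{t_0}^t|\eta|^2$ reaches $k$, capped by $\rho$. By Novikov's criterion, $\mathcal E(\rho_k)$ is the density of a probability $\Q_k$.

Under $\Q_k$, the process $\Delta(\cdot\wedge\rho_k)-\Delta(t_0)$ is a continuous local martingale that stays above $-C$. Its quadratic variation is at least $c_E\int|\eta|^2$, with $c_E>0$. Represent it as a time-changed Brownian motion. Then $\Q_k(\int_{t_0}^{\rho_k}|\eta|^2\ge k)$ is at most the probability that a Brownian motion stays above $-C$ until time $c_Ek$. This is at most $C'k^{-1/2}$.

On the complementary event $\rho_k=\rho$, so $\E[\mathcal E(\rho)]\ge1-C'k^{-1/2}$ for every $k$. Hence $\mathcal E(\rho)$ is the density of a probability $\Q$, which agrees with $\Q_k$ on $\mathcal F_{\rho_k}$. The assertions follow from Girsanov's theorem and the lower bound on $\Delta$.
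\end{proof}

\begin{lemma}\label{compare}
Let $(\X,H)$ be a market, let $Y\ge0$ satisfy $dY=H\cdot d\X$, and let $0<S\le T$. The following hold for all $t\le S$.
\begin{enumerate}[label=(\alph*)]
\item In case (L), if $Y(S)\ge\kappa X(S)$, then $Y(t)\ge\kappa X(t)$.
\item In case (V), if $Y(S)\ge g_K(\X(S))$, then $Y(t)\ge W_K(S-t,\X(t))$.
\item In case (V), if $Y\le g_K(\X)$ on all of $[0,S]$, then $Y(t)\le W_K(S-t,\X(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the difference that is claimed to be nonnegative. In each case $\Delta(S)\ge0$. In (b) and (c), It\^o's formula gives
\[
dW_K(S-t,\X)=DW_K\cdot d\X+\tfrac12\big(a(\X,H)-a(\X,DW_K)\big):D^2W_K\,dt .
\]
So $d\Delta=\eta\cdot d\X+\xi\,dt$, where $\eta=\pm(H-DW_K)$, and $|\xi|\le CX|\eta|$ by \eqref{key}. Set $f=\xi\eta/|\eta|^2$, with $f=0$ where $\eta=0$. By \eqref{g} and \eqref{key},
\[
d\Delta=\eta\cdot(d\X+f\,dt),\qquad|f|\le CX,\qquad|H|\le C+|\eta|,\qquad\Delta\ge-C\uX .
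\]
In (a) the first three relations hold with $\eta=H-\kappa\one$ and $f=0$, and we have $\Delta\ge-\kappa X$.

Fix $t_0<S$ and an event $G\in\mathcal F_{t_0}$ on which $|\log\X(t_0)|$ and $|\Delta(t_0)|$ are bounded. Take $\eps$ small and $R$ large. On $G$, let $\rho$ be the first time after $t_0$ that $\uX=\eps$ or $X=R$, capped by $S$. Off $G$, let $\rho=t_0$. Let $\Q$ be given by Lemma \ref{girsanov}.

Under $\Q$, the drift and the diffusion coefficient of $X$ are bounded by $CX$ on $[t_0,\rho]$. Gronwall's inequality gives $\E^\Q[1_GX(\rho)^2]\le C_G$, with $C_G$ independent of $\eps$ and $R$. In (b) and (c) it follows that
\[
\E[1_G\Delta(t_0)]\ge\E^\Q[1_G\Delta(\rho)]\ge-C\eps-CR\,\Q\big(G\cap\{X(\rho)=R\}\big)\ge-C\eps-CC_G/R .
\]
In (a), the Cauchy--Schwarz inequality gives the lower bound $-\kappa\,C_G^{1/2}\,\Q(G\cap\{\rho<S\})^{1/2}$. This tends to zero as $\eps\downarrow0$ and $R\uparrow\infty$, because the coefficients of $\log\X$ under $\Q$ are bounded in terms of $\Lambda$. In all cases $\E[1_G\Delta(t_0)]\ge0$. Since $G$ was arbitrary, $\Delta(t_0)\ge0$.
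\end{proof}

\subsection{Mean field equilibrium}

\begin{lemma}\label{closed}
Let $\Phi$ be a regular function in case (V), or $\Phi=\kappa\bar x$ in case (L). Then \eqref{market} with $H(t)=D\Phi(T-t,\X(t))$ has a unique strong solution, and it stays in $\OO$ on $[0,T]$. Assumption \ref{a1}(2) is not needed.
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz in $x$, uniformly in $t$. So there is a unique solution until it leaves all compact subsets of $\OO$. By Assumption \ref{a2}, $e^{-Ct}(1+X)$ is a positive local supermartingale for a suitable $C$. Hence almost every path of $X$ is bounded. The local martingale $M_i=\sum_k\int\sigma_{ik}\,dB_k$ satisfies
\[
M_i(t)\le\log\big(X_i(t)/X_i(0)\big)+\Lambda t .
\]
Its paths are thus bounded above. They therefore converge at the end of the interval of existence, and so are bounded below. The same inequality now bounds $\log X_i$ from below. Each path therefore stays in a compact subset of $\OO$.
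\end{proof}

\begin{lemma}\label{verify}
In case (V), let $W$ be any regular solution of \eqref{cauchy} satisfying \eqref{decay}. In case (L), let $W=\kappa\bar x$. Then the market of Lemma \ref{closed} for $\Phi=W$, with $Y(t)=W(T-t,\X(t))$, is a $\kappa$-solution.
\end{lemma}

\begin{proof}
It\^o's formula gives $dY=H\cdot d\X$, and $Y(T)=\kappa X(T)$. Since $LY$ is a nonnegative local martingale, it remains to prove that $Y(0)=\kappa\E[L(T)X(T)]$.

Put $s^*(t,x)=s(x,DW(T-t,x))$ and $a^*=s^*(s^*)'$. Consider the auxiliary diffusion
\[
d\hat\X=\frac{a^*(t,\hat\X)\one}{\hat X}\,dt+s^*(t,\hat\X)\,dB,\qquad\hat\X(0)=\mathbf x,
\]
where $\hat X$ is the sum of the coordinates. Take domains $\OO_j\ni\mathbf x$ as in Lemma \ref{construct}. Let $\rho_j$ and $\hat\rho_j$ be the exit times of $\X$ and $\hat\X$ from $\OO_j$, equal to $\infty$ if there is no exit by time $T$. Let $\zeta=\lim_j\hat\rho_j$ and $R(t)=W(T-t,\hat\X(t))/\hat X(t)\in[0,\kappa]$.

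All coefficients are bounded before these exit times. By Girsanov's theorem and uniqueness in law, the density $(LX)(\rho_j\wedge T)/X(0)$ turns the law of the stopped $\X$ into that of the stopped $\hat\X$. Thus
\begin{equation}\label{split}
Y(0)=\E[(LY)(\rho_j\wedge T)]=\kappa\E[L(T)X(T);\rho_j>T]+X(0)\,\E[R(\hat\rho_j);\hat\rho_j\le T].
\end{equation}
We show that the last term tends to zero. In case (L), $\log\hat\X$ has bounded coefficients, so $\zeta=\infty$ and we are done.

Consider case (V). By It\^o's formula, $R$ and the weights $\hat\mu_i$ are bounded local martingales before $\zeta$. By \eqref{var}, $\log\hat X$ has bounded coefficients. On $\{\zeta\le T\}$ all these processes therefore have finite limits at $\zeta$, and some $\hat\mu_i$ tends to zero. It suffices to show that $R$ tends to zero whenever $\hat\mu_i$ does. This needs an argument because \eqref{decay} degenerates when $\zeta=T$.

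On an extension of the probability space, write $\hat\mu_i(t)=\mathcal B(\langle\hat\mu_i\rangle_t)$ for a Brownian motion $\mathcal B$ started at $\hat\mu_i(0)$. For $2^{-k}<\hat\mu_i(0)$, let $u_k$ be the first time that $\mathcal B=2^{-k}$, and set
\[
I_k=2^{k\gamma}\int_{u_k}^{u_{k+1}}\mathcal B(u)^{\gamma-2}\,du .
\]
By scaling and the strong Markov property, the $I_k$ are i.i.d. Their law has unbounded support, since a Brownian motion started at $1$ stays in $(\frac34,2)$ for any given time with positive probability. Hence $\limsup_kI_k=\infty$ a.s.

On the event that $\zeta\le T$ and $\hat\mu_i\to0$, let $t_k<\zeta$ be the first time that $\hat\mu_i=2^{-k}$. By \eqref{var},
\[
2^{-k\gamma}I_k=\int_{t_k}^{t_{k+1}}\hat\mu_i^{\gamma-2}\,d\langle\hat\mu_i\rangle\le2\Lambda(T-t_k).
\]
Now \eqref{decay} gives $R(t_k)\le C\big(2^{-k}+(2\Lambda/I_k)^{1/\gamma}\big)$. So the limit of $R$ is zero. Letting $j\to\infty$ in \eqref{split} completes the proof.
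\end{proof}

\begin{proof}[Proof of Theorems \ref{pde} and \ref{main}]
Fix $\kappa>0$. Let $W$ be the function of Lemma \ref{construct} in case (V), and $W=\kappa\bar x$ in case (L).

\emph{Step 1: a lower bound.} Take any market and any $Y\ge0$ with $dY=H\cdot d\X$ and $Y(T)\ge\kappa X(T)$. Then
\begin{equation}\label{lower}
Y(t)\ge W(T-t,\X(t)),\qquad t\le T .
\end{equation}
In case (L) this is Lemma \ref{compare}(a). In case (V) it follows from Lemma \ref{compare}(b) and $g_K\le\kappa\bar x$ by letting $K\to\infty$.

\emph{Step 2: there is exactly one $\kappa$-solution.} Existence is Lemma \ref{verify}. Let $(\X,H,Y)$ be any $\kappa$-solution. In case (L), $Y\le\kappa X$ because $LX$ is a supermartingale. In case (V), fix $\eps\in(0,T)$ and $K\ge n\Gamma(\eps)$. By \eqref{apriori} and \eqref{g}, $Y\le g_K(\X)$ on $[0,T-\eps]$. Apply Lemma \ref{compare}(c) with $S=T-\eps$ and let $K\to\infty$. With \eqref{lower}, this gives
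\begin{equation}\label{sandwich}
W(T-t,\X(t))\le Y(t)\le W(T-\eps-t,\X(t)),\qquad t\le T-\eps .
\end{equation}
Let $\eps\downarrow0$. In both cases $Y(t)=W(T-t,\X(t))$. Comparing martingale parts gives $H=DW(T-t,\X)$ a.e. By Lemma \ref{closed}, this determines $\X$.

\emph{Step 3: Theorem \ref{pde}.} Recall that $T$ and $\mathbf x$ are arbitrary. By Lemma \ref{verify}, any regular solution satisfying \eqref{decay} yields a $\kappa$-solution. By Step 2 it equals $W$. So $W^\kappa=W$ is well defined, and $W(T,\mathbf x)=\kappa\E[L(T)X(T)]>0$. Monotonicity in $\tau$ is \eqref{sandwich} at $t=0$.

Let $\Phi$ be a nonnegative regular supersolution. In the market of Lemma \ref{closed}, the process $Y=\Phi(T,\mathbf x)+\int H\cdot d\X$ dominates $\Phi(T-t,\X(t))$ by It\^o's formula. So \eqref{lower} applies and gives $\Phi\ge W$. Taking $\Phi=W^{\kappa'}$ with $\kappa'>\kappa$ gives monotonicity in $\kappa$.

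The function $\kappa\bar x-W\ge0$ solves the linear equation with frozen coefficients. If it vanished at some point with $\tau>0$, the strong maximum principle would make it vanish on $(0,\tau]\times\OO$. This contradicts \eqref{decay} when $\ux/\bar x$ is small.

Finally let $\kappa_N\to\kappa$. The bounds in Step 2 of Lemma \ref{construct} make $(W^{\kappa_N},DW^{\kappa_N})$ precompact for locally uniform convergence on $[0,\infty)\times\OO$. With \eqref{wj}, they show that every limit is a regular solution of \eqref{cauchy} satisfying \eqref{decay}. Every limit therefore equals $W^\kappa$.

\emph{Step 4: Theorem \ref{main}.} The necessity of \eqref{sharp} was shown before \eqref{kappa}. Sufficiency and (i) follow from Proposition \ref{reduce} and Step 2. Formula \eqref{value} follows from (i). The inequality $U(m)<1$ is equivalent to $W^\kappa(T,\mathbf x)<\kappa X(0)$, and likewise for equality. This proves (ii). For (iii), apply \eqref{lower} to $Y=\bar V$, using \eqref{kappa}. The average cost equals $\bar V(0)/(\delta X(0)+(1-\delta)\bar V(0))$, which increases with $\bar V(0)$.
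\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
Take any profile with weights in $\mathcal K$. By convexity $\Z\in\bar V\mathcal K$, so $|\Z|\le C\bar V$. Thus $\theta$, $s$ and $s^{-1}$ are bounded along each path, and Lemma \ref{price} remains valid.

We first show that $LX$ is a martingale. Let $\rho_j$ be the first time that $\bar V$ or $|\log\X|$ reaches $j$, capped by $T$. Before $\rho_j$, $\theta$ is bounded by a constant. So $L(\rho_j)$ is the density of a probability $\Q_j$. Under $\Q_j$ and up to $\rho_j$, the process $\bar V$ is a nonnegative supermartingale, $X$ is a martingale, and the coefficients of $\log\X$ are bounded in terms of $\Lambda$. Hence $\Q_j(\rho_j<T)\to0$ and $\sup_j\E^{\Q_j}[X(\rho_j)^2]<\infty$. It follows that
\[
\E[L(T)X(T)]\ge X(0)-\E^{\Q_j}[X(\rho_j);\rho_j<T]\longrightarrow X(0),
\]
so $LX$ is a martingale.

Now suppose that the profile is an equilibrium. Then \eqref{sharp} and \eqref{kappa} hold, so $V^c(T)\ge e^c\kappa X(T)/m$. The benchmark is itself the wealth of the portfolio $(\delta\X+(1-\delta)\Z)/\V$, as observed in \cite[Proposition 3.1]{YI}. This portfolio lies in $\mathcal K$, so $v^c\le e^c\V(0)$. Integration gives $\V(0)\le\kappa X(0)/m$, and therefore $v^c\le e^c\kappa X(0)/m$. Since $LX$ is a martingale, Lemma \ref{price} forces $V^c=e^c\kappa X/m$. Hence $H=\kappa\one$, and Lemma \ref{closed} determines $\X$.

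Conversely, under \eqref{sharp} this profile exists by Lemma \ref{closed}. Its weights lie in $\mathcal K$, and it is an equilibrium by Lemma \ref{price}.
\end{proof}

\subsection{Approximation and convergence}

\begin{proof}[Proof of Theorem \ref{finite}]
(i) For investor $\ell$, the target is
\[
\Big(1-\frac{(1-\delta)e^{c_\ell}}N\Big)V^\ell(T)\ge e^{c_\ell}\Big(\delta X(T)+\frac{1-\delta}N\sum_{k\ne\ell}V^k(T)\Big).
\]
The right side is positive and does not change when she deviates. The target can thus be met only if the coefficient on the left is positive. By Lemma \ref{price}, her strategy is optimal exactly when $V^\ell(T)=e^{c_\ell}\V(T)$ and $LV^\ell$ is a martingale. The derivation of \eqref{kappa} and the proof of Proposition \ref{reduce} now apply with $m_N$. Step 2 of the proof of Theorem \ref{main} gives the claim.

(ii) Almost surely $m_N\to m$. Fix such a sequence and put $\kappa_N=\kappa(m_N)$. By Theorem \ref{pde}, or trivially in case (L), $(W^{\kappa_N},DW^{\kappa_N})\to(W^\kappa,DW^\kappa)$ locally uniformly. This gives convergence of the values. It also shows that the coefficients of the equation for $\X^N$ converge locally uniformly to those for $\X$, which are locally Lipschitz.

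Stop when either process leaves $\OO_{j+1}$. By Gronwall's inequality, the supremum of $|\X^N-\X|$ up to that time tends to zero in $L^2$. The probability that $\X$ stays in $\OO_j$ tends to one as $j\to\infty$. Hence $\X^N\to\X$ uniformly in probability. The formulas in Theorem \ref{main}(i) give the same for $\Z^N$ and $V^{N,\ell}$.

(iii) The map $m\mapsto W^{\kappa(m)}(T,\mathbf x)$ is monotone, so $U$ is differentiable a.e. We have $e^{-c_\ell}(u^{N,\ell}-u^{c_\ell})=U(m_N)-U(m)$. The limit law follows from the central limit theorem for $m_N$ and the delta method.

Now suppose that $A(x,p+\eps\one)=\varrho\,A(x,p)$ for a scalar $\varrho=\varrho(x,p,\eps)$. For $0<\eps<\Lambda^{-2}$, \eqref{A} gives $\varrho\ge1-\Lambda^2\eps$. Define
\[
\Phi(\tau,x)=W^\kappa\big((1-\Lambda^2\eps)\tau,x\big)+\eps\bar x .
\]
Since $\partial_\tau W^\kappa\le0$,
\[
\partial_\tau\Phi-\tfrac12a(x,D\Phi):D^2\Phi=(1-\Lambda^2\eps-\varrho)\,\partial_\tau W^\kappa\ge0 .
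\]
By Theorem \ref{pde}, $W^\kappa\le W^{\kappa+\eps}\le\Phi$. With \eqref{local}, this gives $0\le(W^{\kappa+\eps}-W^\kappa)(T,\mathbf x)\le C\eps$, locally uniformly in $\kappa$. So $U$ is locally Lipschitz, and the rate follows.

(iv) Fix a sequence of preferences with $m_N\to m$. Passing to a subsequence, we may assume that $\tilde v_N$ is bounded. Let $(\tilde\X,\tilde H)$ be the market after the deviation, and let $\tilde V$, $\tilde h$ be the wealth and holdings of investor $\ell$. Put $\lambda_N=e^{c_\ell}/(Nm_N)$, which tends to zero. Then
\[
\tilde H=\tilde h/N+(1-\lambda_N)DW^{\kappa_N}(T-t,\tilde\X).
\]
The contribution of the other investors to average wealth is
\[
\tilde Y=(1-\lambda_N)\Big(W^{\kappa_N}(T,\mathbf x)+\int_0^\cdot DW^{\kappa_N}(T-t,\tilde\X)\cdot d\tilde\X\Big).
\]
Fix $j$, and let $\rho$ be the exit time of $\tilde\X$ from $\OO_j$, capped by $T$. Apply Lemma \ref{girsanov} with $t_0=0$, $\Delta=\tilde V$, $\eta=\tilde h$ and $f=0$. The constants do not depend on $N$. Call the resulting measure $\Q_N$. By \eqref{tight},
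\begin{equation}\label{small}
\int_0^\rho|\tilde H-DW^\kappa(T-t,\tilde\X)|^2dt\longrightarrow0\quad\text{in $\Q_N$-probability}.
\end{equation}
Assumption \ref{a1} gives $|s(x,p)-s(x,q)|\le C\min\{1,|p-q|\}$ for $x\in\overline{\OO}_j$, bounded $q$ and all $p$. The same bound holds for $a$.

Extend $s^*(t,x)=s(x,DW^\kappa(T-t,x))$ from $\overline{\OO}_j$ to a bounded coefficient that is Lipschitz in $x\in\R^n$. Let $\X^0$ solve $d\X^0=s^*(t,\X^0)\,d\tilde B$ from $\mathbf x$. Its law under $\Q_N$ does not depend on $N$. By \eqref{small} and Gronwall's inequality, $\sup_{t\le\rho}|\tilde\X-\X^0|\to0$ in $\Q_N$-probability. By It\^o's formula, \eqref{local} and \eqref{small}, also $\tilde Y(\rho)-W^\kappa(T-\rho,\tilde\X(\rho))\to0$.

Let $G$ be the event that $\X^0$ stays in $\OO_j$ on $[0,T]$. Then $\Q_N(G\cap\{\rho<T\})\to0$. The target implies $\tilde V(T)\ge e^{c_\ell}(\delta\tilde X(T)+(1-\delta)\tilde Y(T))$. Consequently
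\[
\tilde V(\rho)\ge e^{c_\ell}\frac\kappa m\,X^0(T)1_G-o(1),
\]
where $X^0$ is the sum of the coordinates of $\X^0$ and the error tends to zero in $\Q_N$-probability. The stopped $\tilde V$ is a nonnegative $\Q_N$-supermartingale. Fatou's lemma and then Girsanov's theorem give
\[
\liminf_N\tilde v_N\ge e^{c_\ell}\frac\kappa m\,\E\big[L(T)X(T);\ \X\text{ stays in }\OO_j\text{ on }[0,T]\big],
\]
where $\X$ and $L$ belong to the mean field equilibrium. As $j\to\infty$, the right side increases to $v^{c_\ell}=\lim_Nv^{N,\ell}$.
\end{proof}

\end{document}
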